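\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Eigenvalue Distribution of Randomly Perturbed Matrices\\
from the Mean Square of the Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Khoruzhenko's formula for the large-$N$
eigenvalue density of $H_0+A$. The entries of $\sqrt N A$ are
independent copies of a fixed real random variable with zero mean and
variance $v^2$. The matrix $H_0$ need not be normal or bounded. It is
assumed that the traces entering the formula converge and that no
positive fraction of the singular values of $H_0$ escapes to infinity.
The density is then at most $(\pi v^2)^{-1}$, and its support has area
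at least $\pi v^2$. The main step is to append $\sqrt N$ random columns
to the matrix, after which the logarithm and the average of its Gram
determinant can be interchanged, one row at a time, at small cost.
\end{abstract}

The eigenvalues of a large matrix with independent, identically
distributed entries of finite variance fill a disk uniformly
\cite{Ginibre,Girko,TV}. Adding a fixed matrix deforms the disk, and in
1996 Khoruzhenko \cite{Kh} found the resulting domain and the density
in it. Such statements are harder to prove than their Hermitian
counterparts, because the eigenvalues of a non-normal matrix are
unstable. This letter gives a short and complete proof of his result.

The matrices in question are $H=H_0+A$, of size $N\times N$, where
\begin{equation}\label{A}
a_{jk}=vN^{-1/2}\xi_{jk},\qquad \av{\xi}=0,\qquad \av{\xi^2}=1 .
\end{equation}
Here $v>0$, the $\xi_{jk}$ are independent copies of a real random
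variable $\xi$ whose law does not depend on $N$, and $\av{\ldots}$ is
the expectation. The matrix $H_0$ is real or complex and, until further
notice, non-random. We write $\tau=N^{-1}\tr$ and, for $z\in\C$, $s>0$,
\[
M=z-H_0,\qquad G=(M^*M+s)^{-1},\qquad \tilde G=(MM^*+s)^{-1}.
\]
In \cite{Kh} the matrix $H_0$ is only required to give the final
formulas a large-$N$ limit. We make this precise as follows.
\begin{itemize}
\item[(i)] For all $z$ and $s>0$ the traces $\tau G$, $\tau G^2$,
$\tau MG^2$ and $\tau MGM^*G$ converge as $N\to\infty$. We denote their
limits by $\tau_\infty$ and put $R_0(z,s)=\tau_\infty G$.
\item[(ii)] $sR_0(0,s)\to1$ as $s\to\infty$. Equivalently, for every
$\varepsilon>0$ there is $t$ such that, for large $N$, at most
$\varepsilon N$ singular values of $H_0$ exceed $t$.
\end{itemize}
The norms of $G$, $MG$ and $MGM^*=1-s\tilde G$ are at most $s^{-1}$,
$s^{-1/2}$ and $1$. Differentiation therefore shows that the four
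traces are locally Lipschitz in $(z,s)$, uniformly in $N$. Also
$\partial_s\tau G=-\tau G^2\le-(\tau G)^2$. Hence $R_0$ is continuous,
is at most $1/s$, and decreases strictly in $s$ where it is positive.
So for $z$ in the open set
\begin{equation}\label{D}
D=\{z:\ R_0(z,0+)>v^{-2}\}
\end{equation}
the equation $R_0(z,\gamma^2)=v^{-2}$ has a unique solution
$\gamma(z)>0$. Outside $D$ we put $\gamma=0$.

\begin{theorem}
Assume \eqref{A}, {\rm(i)} and {\rm(ii)}. The normalized eigenvalue
counting measure $\mu_N$ of $H$ converges weakly, in probability and on
average, to a probability measure with a density $\rho$. Outside $D$
this density is zero. In $D$,
\begin{equation}\label{rho}
\rho(z)=\frac1{\pi v^2}-\frac{I(z)}\pi,\qquad
I(z)=\left[\tau_\infty MGM^*G-
\frac{|\tau_\infty MG^2|^2}{\tau_\infty G^2}\right]_{s=\gamma^2(z)},
\end{equation}
and $0<\rho\le(\pi v^2)^{-1}$. In particular the area of $D$ is at
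least $\pi v^2$. The same holds for random $H_0$ independent of $A$ if
the limits in {\rm(i)} exist in probability, are non-random, and
satisfy {\rm(ii)}.
\end{theorem}

The domain in \cite{Kh} also includes the points where equality holds
in \eqref{D}. By the theorem they carry no mass.

The measure $\mu_N$ is recovered from the potential
$\Phi(z)=N^{-1}\log|\det(H-z)|^2$ through Poisson's equation
$\mu_N=\pi^{-1}\partial_z\partial_{z^*}\Phi$. We shall compare $\Phi$
with the non-random function
\begin{equation}\label{U}
U(z)=\sup_{s>0}\,[L(z,s)-s/v^2],\qquad
L(z,s)=N^{-1}\log\det(M^*M+s).
\end{equation}
An exact formula shows that $e^{NU}$ is essentially the mean square of
the determinant, so $\Phi$ cannot be much larger than $U$. The extra
columns show that it cannot be much smaller. For Gaussian $\xi$, the
case worked out in \cite{Kh}, the outcome is
\begin{equation}\label{main}
\av{|\Phi(z)-U(z)|}\le CN^{-1/2}\log N
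\end{equation}
for all $N\ge5$, all $z$ and all $H_0$, with an absolute constant $C$.
It then remains to differentiate $U$. We complete the Gaussian case
first and treat other laws afterwards.

The derivation in \cite{Kh} goes through a self-consistency equation
for the Green's function of $(z-H)^*(z-H)+\kappa^2$, and takes for
granted that the limits $N\to\infty$ and $\kappa\to0$ commute. That
equation is neither used nor rederived here. When $H_0$ converges in
$*$-moments, a rigorous proof is obtained by combining three pieces of
work: \'Sniady's regularization theorem \cite{Sniady}, the universality
theorem of Tao and Vu \cite{TV}, and the computation of the Brown
measure by operator-valued subordination \cite{Zhong,BYZ} (see
\cite{BCC} for an earlier normal case). The limit of \eqref{U} appears
in \cite{Zhong}, and related variational formulas in \cite{Kargin}. For
complex Gaussian $A$ there are also a supersymmetric proof under
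further conditions on $H_0$ \cite{Sarapin} and a Kac--Rice derivation
\cite{Fyodorov}.

That the mean square of the determinant gives the right potential for
the Ginibre ensemble was noticed in \cite{FK}. The work closest to ours
is that of Han and Song \cite{HS}, who made this comparison into a
method of proof. They treat general variance profiles, which we do not,
with diagonal $H_0$ and an anticoncentration condition that excludes
atoms. Their comparison combines a combinatorial bound on the fourth
moment of the determinant, concentration of its logarithm and an
approximation of the entry law. The argument with extra columns
replaces all three, and it needs no count of small singular values. It
has its own ancestors in work on permanents. Barvinok \cite{Barvinok}
bounded the mean logarithm of a Gaussian determinant row by row, losing
a constant at each row. Friedland, Rider and Zeitouni \cite{FRZ}
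exploited the projections of large rank that come with rectangular
matrices, and Chen \cite{Chen} followed a sum of squared permanents as
a quadratic form in each new row.

\bigskip
We begin the proof with the upper bound on $\Phi$. By rescaling we take
$v=1$. Put $B=H-z=A-M$ and $\delta=\Phi-U$. The operator and
Hilbert--Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$.

Expand $\det B$ in products of minors of $A$ and complementary minors
of $M$, a standard calculation (see, e.g., \cite{FPZ}). Distinct minors
of $A$ are orthogonal, and a minor of order $k$ has mean square
$k!N^{-k}$. Let $c_k$ be the sum of the squared moduli of the minors of
$M$ of order $N-k$. By the Cauchy--Binet formula
$e^{NL(z,s)}=\sum_kc_ks^k$, and so
\[
\av{|\det B|^2}=\sum_{k=0}^Nc_k\,k!\,N^{-k}
=N\int_0^\infty e^{N[L(z,s)-s]}\,ds .
\]
Since $L$ increases with $s$, the range $s\ge s_0$ contributes at least
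$e^{N[L(z,s_0)-s_0]}$, for any $s_0>0$. For a bound from above,
substitute $\lambda s$ for $s$ with $\lambda=1+1/N$ and use
$L(z,\lambda s)\le L(z,s)+\log\lambda$. This gives at most
$N\lambda^{N+1}e^{NU}\int_0^\infty e^{-s}ds$. Thus
\begin{equation}\label{mean}
e^{NU}\le\av{|\det B|^2}\le e(N+1)\,e^{NU}.
\end{equation}
By Jensen's inequality the positive part of $\delta$ satisfies
\begin{equation}\label{upper}
\av{\delta_+}\le N^{-1}\log\av{1+e^{N\delta}}\le CN^{-1}\log N .
\end{equation}

\bigskip
For the lower bound let $K=\lceil\sqrt N\rceil$ and append to $B$ an
independent $N\times K$ block $A'$ with entries as in \eqref{A}. Let
$b_1,\dots,b_N\in\C^{N+K}$ be the rows of $[B,A']$ and let
$W=\det(BB^*+A'A'^*)$ be their Gram determinant. Since $A'$ has rank at
most $K$,
\begin{equation}\label{cols}
|\det B|^2\le W\le|\det B|^2\,\bigl(1+\|B^{-1}\|^2\|A'\|^2\bigr)^K ,
\end{equation}
where the second inequality is for invertible $B$. In particular
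$\av W\ge e^{NU}$.

For each $k$ we have $W=g_k|P_kb_k|^2$. Here $g_k$ is the Gram
determinant of the other rows, and $P_k$ projects onto the orthogonal
complement of their span, so that its rank exceeds $K$. Let $W_k$ and
$Q_k$ be the averages of $W$ and $g_kP_k$ over $b_{k+1},\dots,b_N$.
Then $W_0=\av W$, $W_N=W$, the matrix $Q_k$ depends only on
$b_1,\dots,b_{k-1}$, and
\[
W_k=|Q_k^{1/2}b_k|^2,\qquad \tr Q_k\ge K\|Q_k\| .
\]
The inequality holds for $g_kP_k$, and it survives averaging because
the trace is linear and the norm is convex. This is the key point of
the proof. It says that, given the first $k-1$ rows, $W_k$ is a random
variable of the form
\begin{equation}\label{Y}
Y=|p+Tx|^2,\qquad \|T\|_2^2\ge K\|T\|^2 .
\end{equation}
Here $p$ and $T=N^{-1/2}Q_k^{1/2}$ are fixed, and $x$ is a vector of
independent copies of $\xi$. The mean $\av Y=|p|^2+\|T\|_2^2$ equals
$W_{k-1}$, and $T\ne0$ whenever $W_{k-1}>0$.

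For Gaussian $x$, $T\neq0$ and $K\ge3$, any variable of the form
\eqref{Y} satisfies
\begin{equation}\label{log}
\av{\log Y}\ge\log\av Y+\log(1-2/K).
\end{equation}
To see this, put $\omega=\|T\|_2^2-2\|T\|^2>0$ and, for $0\le u<1$,
\[
X=p+\sqrt u\,Tx,\qquad F=|X|^2+(1-u)\,\omega .
\]
Regard $X$ as a real vector of twice the dimension and $T$ as a real
matrix. This preserves $\|T\|_2$ and does not increase $\|T\|$.
Gaussian integration by parts gives
\[
\frac d{du}\av{\log F}=
\Bigl\langle\frac{\|T\|_2^2-\omega}F-\frac{2|T^\top X|^2}{F^2}
\Bigr\rangle\ge0,
\]
because $|X|^2\le F$. As $u\to1$, $\log F$ tends to $\log Y$ and stays
below an integrable function. By Fatou's lemma
$\av{\log Y}\ge\log(|p|^2+\omega)$, which implies \eqref{log}.

Applying \eqref{log} to each row in turn we obtain
\begin{equation}\label{logW}
\av{\log W}\ge\log\av W+N\log(1-2/K)\ge NU-C\sqrt N .
\end{equation}
To remove the extra columns, a crude form of the bound in \cite{SST} is
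enough. The $k$th column of $B^{-1}$ has length $1/d_k$, where $d_k$ is
the distance from the $k$th row of $B$ to the span of the other rows.
Fix these rows and a unit vector orthogonal to them. The real or the
imaginary part of its scalar product with the $k$th row is Gaussian
with variance at least $1/(2N)$. Hence $\Pr\{d_k\le y\}\le2y\sqrt N$,
and $\Pr\{\|B^{-1}\|\ge y\}\le2N^2/y$. Since $\av{\|A'\|^2}\le K$, the
logarithm of the last factor in \eqref{cols} has mean at most
$CK\log N$. With \eqref{logW} this gives
$\av\delta\ge-CN^{-1/2}\log N$. As $|\delta|=2\delta_+-\delta$, the
estimate \eqref{main} now follows from \eqref{upper}. By Fubini's
theorem, for every compact $E\subset\C$,
\begin{equation}\label{L1}
\int_E|\Phi-U|\,d^2z\to0\quad\mbox{in probability.}
\end{equation}

\bigskip
We now deduce the theorem from \eqref{L1}. The law of $\xi$ plays no
part in this. The function $L-s$ is concave in $s$, with derivative
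$\tau G-1$. Let $s_N(z)\le1$ be the positive root of $\tau G=1$, or
zero if there is none. This function is continuous, it is smooth where
it is positive, and $s_N(z)\to\gamma^2(z)$ by the monotonicity of
$R_0$.

To avoid any study of the boundary of $D$, restrict the supremum in
\eqref{U} to $s\ge\eta>0$ and call the result $U_\eta$. Since $L$
increases with $s$,
\begin{equation}\label{eta}
U-\eta\le U_\eta\le U .
\end{equation}
The restricted supremum is attained at $s=\max(s_N,\eta)$. This is a
locally Lipschitz function of $z$ whose gradient vanishes almost
everywhere on $\{s_N\le\eta\}$. On $\{s_N>\eta\}$ we have $\tau G=1$,
whence $\partial_zs=-(\tau MG^2)^*/\tau G^2$. In both cases
$\partial_{z^*}U_\eta=\tau MG$, which is again locally Lipschitz. At
fixed $s$ one has $\partial_z(MG)=G-MGM^*G=s\tilde GG$. Therefore,
almost everywhere and in the sense of distributions,
\begin{equation}\label{lap}
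\partial_z\partial_{z^*}U_\eta
=s\,\tau\tilde GG+{\bf 1}_{\{s_N>\eta\}}\frac{|\tau MG^2|^2}{\tau G^2},
\qquad s=\max(s_N,\eta).
\end{equation}
As in \cite{Kh}, this is bounded by means of the Cauchy--Schwarz
inequality, and as in \cite{BYZ} we do so before removing the
regularization. Since $G$ and $\tilde G$ are positive and have the same
spectrum,
\begin{equation}\label{bound}
0\le\partial_z\partial_{z^*}U_\eta\le s\,\tau G^2+\tau M^*MG^2
=\tau G\le1 .
\end{equation}
By \eqref{eta}, $U$ is thus continuous, and
$\nu_N=\pi^{-1}\partial_z\partial_{z^*}U$ is a positive measure with
density at most $1/\pi$.

The set $\{\gamma^2=\eta\}$ has zero area for all but countably many
$\eta$, and we use only such $\eta$. Off this set the right-hand side
of \eqref{lap} has a limit $\pi\rho_\eta(z)$ as $N\to\infty$. If
$\gamma^2(z)>\eta$, then $\rho_\eta(z)$ is the expression \eqref{rho},
because $s\,\tau\tilde GG=1-\tau MGM^*G$ at $s=s_N$. If $z\notin D$,
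then $R_0(z,0+)$ is finite, and so
\[
\pi\rho_\eta(z)\le\eta\,\tau_\infty G^2\big|_{s=\eta}
\le2\,[R_0(z,\eta)-R_0(z,2\eta)]\to0\qquad(\eta\to0).
\]
Thus $\rho_\eta\to\rho$ pointwise and $0\le\rho\le1/\pi$. Let $f$ be
smooth with compact support. Letting $N\to\infty$ and then $\eta\to0$,
we find from \eqref{eta} and bounded convergence that
$\int f\,d\nu_N\to\int f\rho\,d^2z$. By Poisson's equation and
\eqref{L1},
\begin{equation}\label{vague}
\int f\,d\mu_N\to\int f\rho\,d^2z\quad\mbox{in probability.}
\end{equation}

Two consequences of (ii) remain to be checked. The first is that
$\rho>0$ in $D$. For $z\in D$, $s=\gamma^2$ and large $N$ we have
$G\ge cP$ and $\tilde G\ge c\tilde P$, with $c>0$ independent of $N$
and projections $P,\tilde P$ of rank at least $3N/4$. Hence
$\tau\tilde GG\ge c^2/2$ and $\pi\rho\ge\gamma^2c^2/2$.

The second is that no mass is lost at infinity. (If $\tau H_0^*H_0$ is
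bounded, this is immediate from Schur's inequality
$\int|z|^2d\mu_N\le\tau H^*H$.) Take $\varepsilon$ and $t$ as in (ii)
and let $|z|=r$ be large. The quadratic form $h_z(w)=|Mw|^2+|w|^2$ is
at least $h_0(w)/(4r^2)$ for all $w$. On a subspace of dimension at
least $(1-\varepsilon)N$ it is at least $h_0(w)(r-t)^2/(1+t^2)$. Since
$L(z,1)-1\le U(z)\le L(z,1)$, the minimax principle gives
\[
U(z)-U(0)\ge(1-2\varepsilon)\log r^2-C(t).
\]
By Jensen's formula the mean of the left-hand side over $|z|=r$ is
\[
2\int_0^r\nu_N\{|z|\le y\}\,\frac{dy}y\le1+\nu_N\{|z|\le r\}\log r^2 .
\]
Letting $N\to\infty$, $r\to\infty$ and $\varepsilon\to0$ in this order,
we get $\int\rho\,d^2z\ge1$. The reverse inequality follows from
\eqref{vague}. Hence \eqref{vague} extends to all bounded continuous
$f$, and it holds on average by bounded convergence. The area of $D$ is
at least $\pi$ because $\rho\le1/\pi$.

A random $H_0$ is handled by conditioning. Every subsequence contains a
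further one along which (i) holds almost surely on a countable dense
set of $(z,s)$, hence for all $(z,s)$ by equicontinuity, and the
non-random case applies. (If (i) and (ii) hold almost surely with
random limits, conditioning shows that the limiting mean density is the
average of $\rho$.) This completes the proof for Gaussian
$\xi$.\hfill$\square$

\bigskip
Now let $\xi$ have any law allowed by \eqref{A}. Only \eqref{L1} has to
be proved, and Gaussianity entered only in \eqref{log} and in the bound
on $\|B^{-1}\|$. From here on the positive constants $c,C$ may depend
on the law of $\xi$. We use three classical inequalities, in which
$\sigma_i$ are independent symmetric signs.
\begin{itemize}
\item Hoeffding \cite{Hoeffding}: a sum of independent variables with
values in $[0,l_i]$ falls below its mean by $y$ or more with
probability at most $\exp(-2y^2/\sum l_i^2)$.
\item Talagrand \cite{Talagrand}: if $f$ is convex and
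$\lambda$-Lipschitz on $\R^n$, then $f(\sigma)$ differs from its median
by $y$ or more with probability at most $4\exp(-y^2/16\lambda^2)$.
\item Erd\H os \cite{Erdos}: if at least $m$ of the real numbers $l_i$
exceed $y$ in modulus, then $\sum l_i\sigma_i$ lies in a given interval
of length $2y$ with probability at most $m^{-1/2}$.
\end{itemize}
To bring in signs, take an independent copy $\xi'$ of $\xi$ and a large
constant $C$. Put $\alpha=(\xi+\xi')/2$, $\beta=|\xi-\xi'|/2$ if
$|\xi-\xi'|\le C$, and $\alpha=\xi$, $\beta=0$ otherwise. Then
$\alpha+\beta\sigma_1$ has the law of $\xi$, while $\beta$ is bounded
and $\Pr\{\beta\ge c\}\ge c$. So we may write
$x_i=\alpha_i+\beta_i\sigma_i$.

The substitute for \eqref{log} is the following. For any $K\ge1$ and
any $Y$ of the form \eqref{Y} with $T\ne0$,
\begin{equation}\label{log2}
\Pr\{Y<c\|T\|_2^2\}\le Ce^{-cK},\qquad
\Bigl\langle\Bigl|\log\frac Y{\av Y}\Bigr|\,
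{\bf 1}_{\{Y\ge c\|T\|_2^2\}}\Bigr\rangle\le C\varepsilon_K ,
\end{equation}
where $\varepsilon_K=K^{-1/4}+\av{\xi^2{\bf 1}_{\{|\xi|>K^{1/4}\}}}$
tends to zero as $K\to\infty$. In proving it we normalize $\av Y=1$ and
put $q=T^*T$ and $\theta=\tr q\le1$, so that $\|q\|\le\theta/K$.

Given $\alpha$ and $\beta$, the variable $\sqrt Y$ is a convex function
of $\sigma$ with Lipschitz constant at most $C\sqrt{\theta/K}$. Its
mean square is at least $\sum\beta_i^2q_{ii}$. Since
$\sum q_{ii}^2\le\theta^2/K$, Hoeffding's inequality shows that this
sum exceeds $\av{\beta^2}\theta/2$ except with probability $e^{-cK}$.
By Talagrand's inequality the median of $\sqrt Y$ is within
$C\sqrt{\theta/K}$ of its root mean square, and a second application
gives the first bound in \eqref{log2} for large $K$. For bounded $K$
that bound is trivial.

For the second bound write
\[
Y-1=2\operatorname{Re}p^*Tx+\sum_{i\ne j}q_{ij}x_ix_j
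+\sum_iq_{ii}(x_i^2-1).
\]
The first two terms have mean squares at most $4\theta/K$ and
$2\theta^2/K$. In the third, split $x_i^2$ according to whether
$|x_i|\le K^{1/4}$, and centre both parts. The bounded parts give a sum
of mean square at most $\theta^2K^{-1/2}$, and the others a sum of mean
modulus at most $2\theta\varepsilon_K$. Hence
$\av{|Y-1|}\le C\varepsilon_K\sqrt\theta$. For $Y\ge c\theta$, with
$c\le1$, we have $|\log Y|\le2|Y-1|\log(e/c\theta)$. As
$\sqrt\theta\log(e/c\theta)$ is bounded, \eqref{log2} is proved.

Apply \eqref{log2} to the successive rows, with
$K=\lceil\sqrt N\rceil$. Off an event of probability at most
$CNe^{-cK}$ no row falls in the exceptional set, so all $W_k$ are
positive. The mean of $\sum_k|\log(W_k/W_{k-1})|$, restricted to the
complement of that event, is at most $CN\varepsilon_K$. Thus, in place
of \eqref{logW},
\begin{equation}\label{logW2}
N^{-1}\log(W/\av W)\to0\quad\mbox{in probability.}
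\end{equation}

To remove the extra columns we show that, for fixed $z$,
\begin{equation}\label{inv}
\Pr\{B\mbox{ is invertible and }\|B^{-1}\|\le N^7\}\to1 .
\end{equation}
The argument is a crude version of that of Rudelson and Vershynin
\cite{RV}, which goes back to Koml\'os. By (ii), for large $N$ we can
write $M=M_1+M_2$ with $\|M_1\|\le N$ and $M_2$ of rank at most $N/4$.
Let $\Pi$ be any non-random orthogonal projection of rank at least
$N/2$ with $\Pi M_2=0$. Put $m=\lceil N^{3/4}\rceil$, and call a unit
vector \emph{spread} if at least $m$ of its coordinates have modulus at
least $N^{-3}$. We claim that, with probability $1-O(1/N)$,
\begin{equation}\label{spread}
\mbox{every unit vector $w$ with $|\Pi Bw|\le N^{-1}$ is spread.}
\end{equation}
Indeed, $\|\Pi B\|\le2N$ with that probability, because
$\av{\|A\|_2^2}=N$. The squared distance from a column of $\Pi B$ to
the span of $m-1$ other columns has, given these, the form \eqref{Y},
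with $\sqrt N\,T$ a projection of rank at least $N/4$. By \eqref{log2}
with $K=N/4$ and a union bound over at most $N^m=e^{o(N)}$ choices, all
these distances exceed $c$ except with exponentially small probability.
If $w$ is not spread, we separate its $m$ largest coordinates from the
rest and get
\[
|\Pi Bw|\ge c\max_i|w_i|-2N\cdot N^{-5/2}
\ge cN^{-1/2}-2N^{-3/2}>N^{-1}.
\]
This proves \eqref{spread}, which holds equally for $B^\top$.

Choose a unit vector $w$ annihilated by all rows of $B$ except the
$k$th, and depending on those rows only. Taking a $\Pi$ that also
annihilates the $k$th basis vector, we see that $w$ is spread with
probability $1-O(1/N)$. In that case the real parts, or the imaginary
parts, of at least $m/2$ coordinates of $w$ exceed $N^{-3}/2$ in
modulus. Except with probability $e^{-cm}$, at least $cm$ of the
corresponding entries of the $k$th row have $\beta_i\ge c$. Their signs
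enter that part of $(Bw)_k$ with coefficients of modulus at least
$cN^{-7/2}$. Since $d_k\ge|(Bw)_k|$, Erd\H os's inequality yields
$\Pr\{d_k\le N^{-4}\}\le Cm^{-1/2}$. By Markov's inequality, the
probability that $d_k\le N^{-4}$ for $m$ or more indices $k$ is at most
$CNm^{-3/2}\to0$. On the other hand, suppose that $|B^\top w|\le N^{-7}$
for some unit vector $w$. Off an event of probability $O(1/N)$ this
vector is spread, and then $d_k\le N^{-7}/|w_k|\le N^{-4}$ for at least
$m$ indices. This proves \eqref{inv}.

From \eqref{upper}, \eqref{cols}, \eqref{logW2} and \eqref{inv} we
conclude that $\delta(z)\to0$ in probability for each $z$. Finally,
$\delta+|z|^2$ is subharmonic by \eqref{bound}. So the mean of $\delta$
over a disk with centre $z_0$ and radius $r$ is at least
$\delta(z_0)-r^2/2$. By \eqref{upper}, the mean of
$|\delta|=2\delta_+-\delta$ over this disk is at most $r^2/2+o(1)$ in
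probability. Covering $E$ by $O(r^{-2})$ such disks gives
$\int_E|\delta|\,d^2z\le O(r^2)+o(1)$. Since $r$ is arbitrary,
\eqref{L1} follows, and the theorem is proved.\hfill$\square$

\bigskip
We close by checking that the examples of \cite{Kh} are covered, with
$v$ again arbitrary. For $H_0=0$ we have $R_0=(|z|^2+s)^{-1}$ and
$I=0$, so $\rho$ is uniform on $|z|<v$. This is the circular law of
\cite{TV} for real entries, with convergence in probability.

Next let $H_0$ be the nilpotent Jordan block with off-diagonal entries
$h>0$. It differs in one entry from $h$ times the cyclic shift, a
normal matrix whose eigenvalues are equally spaced on the circle
$|\lambda|=h$. This difference changes the traces in (i) by $O(1/N)$.
Hence (i) and (ii) hold, $R_0(z,0+)=\bigl||z|^2-h^2\bigr|^{-1}$, and
$D=\{\bigl||z|^2-h^2\bigr|<v^2\}$, an annulus when $v<h$. It matters
here that $N\to\infty$ precedes $s\to0$ in \eqref{D}, since
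$\tau(M^*M)^{-1}$ diverges throughout $|z|<h$.

Lastly, let $H_0$ be normal, and let its eigenvalue distribution
converge weakly to a probability measure $n$ on $\C$. The traces in (i)
are integrals of bounded continuous functions of the eigenvalue, so (i)
and (ii) hold with no moment condition on $n$. The set $D$ and the
function $\gamma$ on it are given by
\[
\int\frac{n(d\lambda)}{|z-\lambda|^2}>\frac1{v^2},\qquad
\int\frac{n(d\lambda)}{|z-\lambda|^2+\gamma^2}=\frac1{v^2}.
\]
With $n_z(d\lambda)=(|z-\lambda|^2+\gamma^2)^{-2}\,n(d\lambda)$, the
density is \eqref{rho} with
\[
I(z)=\int|z-\lambda|^2\,n_z(d\lambda)
-\frac1{n_z(\C)}\Bigl|\int(z-\lambda)\,n_z(d\lambda)\Bigr|^2 .
\]

\begin{thebibliography}{99}\small
\bibitem{Ginibre} J.~Ginibre, J. Math. Phys. {\bf 6} (1965) 440.
\bibitem{Girko} V.~L.~Girko, Theory Probab. Appl. {\bf 29} (1985) 694.
\bibitem{TV} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur,
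Random matrices: universality of ESDs and the circular law,
Ann. Probab. {\bf 38} (2010) 2023.
\bibitem{Kh} B.~Khoruzhenko, Large-$N$ eigenvalue distribution of
randomly perturbed asymmetric matrices, J. Phys. A {\bf 29} (1996) L165.
\bibitem{Sniady} P.~\'Sniady, Random regularization of Brown spectral
measure, J. Funct. Anal. {\bf 193} (2002) 291.
\bibitem{Zhong} P.~Zhong, Brown measure of the sum of an elliptic
operator and a free random variable in a finite von Neumann algebra,
arXiv:2108.09844.
\bibitem{BYZ} S.~Belinschi, Z.~Yin and P.~Zhong, The Brown measure of a
sum of two free random variables, one of which is triangular elliptic,
arXiv:2209.11823.
\bibitem{BCC} C.~Bordenave, P.~Caputo and D.~Chafa\"\i, Spectrum of
Markov generators on sparse random graphs, Comm. Pure Appl. Math.
{\bf 67} (2014) 621.
\bibitem{Kargin} V.~Kargin, Fuglede--Kadison determinants of shifted
matrix semicircles, arXiv:2610.15180.
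\bibitem{Sarapin} R.~Sarapin, Limiting eigenvalue distribution of the
general deformed Ginibre ensemble, arXiv:2409.02314.
\bibitem{Fyodorov} Y.~V.~Fyodorov, Kac--Rice inspired approach to
non-Hermitian random matrices, arXiv:2506.21058.
\bibitem{FK} Y.~V.~Fyodorov and B.~A.~Khoruzhenko, On absolute moments
of characteristic polynomials of a certain class of complex random
matrices, arXiv:math-ph/0602032.
\bibitem{HS} Y.~Han and Z.~Song, A new second-moment method for
spectral measures of inhomogeneous non-Hermitian random matrices,
arXiv:2611.25547.
\bibitem{Barvinok} A.~Barvinok, Polynomial time algorithms to
approximate permanents and mixed discriminants within a simply
exponential factor, Random Structures Algorithms {\bf 14} (1999) 29.
\bibitem{FRZ} S.~Friedland, B.~Rider and O.~Zeitouni, Concentration of
permanent estimators for certain large matrices, arXiv:math/0407139.
\bibitem{Chen} Y.~Chen, An exponential lower bound for the permanent of
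random Bernoulli matrix, arXiv:2608.26707.
\bibitem{FPZ} O.~N.~Feldheim, E.~Paquette and O.~Zeitouni,
Regularization of non-normal matrices by Gaussian noise,
Int. Math. Res. Not. (2015) 8724.
\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng, Smoothed
analysis of the condition numbers and growth factors of matrices,
SIAM J. Matrix Anal. Appl. {\bf 28} (2006) 446.
\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of
bounded random variables, J. Amer. Statist. Assoc. {\bf 58} (1963) 13.
\bibitem{Talagrand} M.~Talagrand, Concentration of measure and
isoperimetric inequalities in product spaces, Publ. Math. IH\'ES
{\bf 81} (1995) 73.
\bibitem{Erdos} P.~Erd\H os, On a lemma of Littlewood and Offord,
Bull. Amer. Math. Soc. {\bf 51} (1945) 898.
\bibitem{RV} M.~Rudelson and R.~Vershynin, The Littlewood--Offord
problem and invertibility of random matrices, Adv. Math. {\bf 218}
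(2008) 600.
\end{thebibliography}

\end{document}
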